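# Metastability and fluctuations of a generalized viscosity implicit rule in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Pinto's generalized viscosity implicit rule for an $r$-contraction and two nonexpansive maps with a common fixed point in a CAT(0) space. Under weaker parameter conditions than Pinto's, we give a rate of metastability that applies the counterfunction $O(\varepsilon^{-\nu})$ times, where $\nu<6/(1-r)$. The earlier rate uses superpolynomially many applications. We prove more for the steps $\alpha_n=a/(n+a+1)$, provided that the implicit weights $\beta_n$ stay away from $0$ and $1$ and have variation $O(n^{-1/2})$ beyond the index $n$. The number of $\varepsilon$-fluctuations is then uniformly $O(\varepsilon^{-\max\{\beta/a,10\}/(1-r)})$, where $\beta=\lim\beta_n$. This order is exact when $a\le\beta/10$. The decay $n^{-1/2}$ cannot be relaxed, even in the plane.

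**Keywords:** Viscosity implicit rules · Rates of metastability · Fluctuation bounds · CAT(0) spaces.

## 1 Introduction

The implicit midpoint rule integrates a differential equation by evaluating the vector field halfway between the current state and the next one. For a dissipative equation governed by a nonexpansive map $T$, the equilibria are the fixed points of $T$, so the rule suggests a fixed point algorithm. Alghamdi et al. [1] proved weak convergence of such an algorithm in Hilbert spaces. Xu, Alghamdi and Shahzad [17] obtained strong convergence by adding a viscosity term, given by a strict contraction $\phi$, and Ke and Ma [8] replaced the midpoint by a general convex combination. Pinto [14] added a second nonexpansive map $U$ and passed to geodesic spaces, arriving at

$$x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)T\big(\beta_nU(x_n)\oplus(1-\beta_n)x_{n+1}\big).\tag{GIR}$$

Suppose that $T$ and $U$ have a common fixed point, $\alpha_n\to0$, $\sum\alpha_n=\infty$, both parameter sequences have bounded variation, and $(\beta_n)$ stays away from $0$ and $1$. The main theorem of [14] then gives, in CAT(0) spaces, a *rate of metastability*. This is a bound on $n$ in

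$$\forall\varepsilon>0\ \forall f:\mathbb N\to\mathbb N\ \exists n\ \forall i,j\in[n;f(n)]\ \big(d(x_i,x_j)\le\varepsilon\big),$$

where $[m;n]=[m,n]\cap\mathbb N$. Computable rates of convergence are not available in general [13].

The rate in [14] starts from a functional that iterates its argument polynomially often in $1/\varepsilon$, and nests this functional to a depth of order $\log(1/\varepsilon)$. The counterfunction $f$ is therefore iterated $\exp(\Theta(\log^2(1/\varepsilon)))$ times. Such nesting also occurs in Körnlein's analysis in Hilbert spaces [12] and in the general transfer theorems of Kohlenbach and Pinto [10]. Rates for another viscosity scheme in CAT(0) spaces were recently given by Firmino and Leuştean [6].

A bound on the number of $\varepsilon$-fluctuations is stronger information than a rate of metastability; see Kohlenbach and Safarik [11]. Such bounds are known for linear ergodic averages [3,7], but the rate in [14] does not provide one.

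We improve the theorem of [14] as follows, where $r$ is the contraction factor of $\phi$.

- Theorem 1 gives a rate of metastability with only $O(\varepsilon^{-\nu(r)})$ applications of $f$, under weaker parameter conditions. Here $\nu(r)<6/(1-r)$, and $\nu(r)\to2$ as $r\to0$.
- Theorem 2 gives a polynomial fluctuation bound when $\alpha_n=a/(n+a+1)$ and $\sum_{i\ge n}|\beta_{i+1}-\beta_i|=O(n^{-1/2})$.
- Theorem 4 shows that this bound has the exact order in $\varepsilon$ when $a\le\frac1{10}\lim\beta_n$. It also shows that any slower decay of the variation allows unboundedly many fluctuations.

Two ingredients come from earlier work. The comparison of an iteration with Browder approximants was used in CAT(0) spaces in [9,15]. Chains of approximants with successively updated anchors appear in [10], and with projections in [12,14]. Our main step is to stabilize a whole chain at once, through a three-point inequality for a geometrically weighted sum. The weighting was suggested by Ambainis's lower bound for quantum ordered search [2]. The longer proofs follow the references.

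## 2 Preliminaries

### 2.1 The geodesic setting

In a CAT(0) space, $\lambda x\oplus(1-\lambda)y$ is the point of the segment $[x,y]$ at distance $(1-\lambda)d(x,y)$ from $x$. We use the standard inequalities [5]

$$d^2(\lambda x\oplus(1-\lambda)y,q)\le\lambda d^2(x,q)+(1-\lambda)d^2(y,q)-\lambda(1-\lambda)d^2(x,y),\tag{CN}$$

$$d(\lambda x\oplus(1-\lambda)y,\lambda'x'\oplus(1-\lambda')y')\le\lambda d(x,x')+(1-\lambda)d(y,y')+|\lambda-\lambda'|d(x',y'),\tag{W}$$

and the Cauchy–Schwarz inequality of [4],

$$|d^2(u,x)-d^2(u,y)-d^2(v,x)+d^2(v,y)|\le2d(u,v)d(x,y).\tag{CS}$$

The completion of a CAT(0) space is CAT(0). Complete CAT(0) spaces are called Hadamard spaces.

### 2.2 Technical lemmas

**Definition 1.** An *$\varepsilon$-fluctuation* of $(x_n)$ is a pair $m<n$ with $d(x_m,x_n)>\varepsilon$. The *number of $\varepsilon$-fluctuations* is the supremum of the sizes of families of such pairs with $m_0<n_0\le m_1<n_1\le\cdots$. A family is *lacunary* if $m_0\ge1$ and $m_{k+1}\ge2n_k$ for all $k$.

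We abbreviate $[u,z,q]:=d^2(u,z)+d^2(z,q)-d^2(u,q)$.

**Lemma 1.**

(i) *If $z=\lambda u\oplus(1-\lambda)w$, then $\lambda[u,z,q]\le(1-\lambda)\big(d^2(w,q)-d^2(z,q)\big)$ for every $q$.*

(ii) *If $x,y\in[0,1]$, $\zeta\ge0$ and $x\le y+\zeta$, then $x^2\le y^2+2\zeta$.*

Item (i) follows from (CN) and $d^2(u,z)\le(1-\lambda)d^2(u,w)$. Item (ii) follows by factoring $x^2-y^2$.

### 2.3 On Browder approximants

In this subsection $C$ is a Hadamard space of diameter at most $1$, $G:C\to C$ is nonexpansive, and $\phi:C\to C$ is an $r$-contraction with $r\in(0,1)$.

For $t\in(0,1)$, let $J_tu$ be the unique solution of $z=tu\oplus(1-t)Gz$. By (W), $J_t$ is nonexpansive, and clearly $d(J_tu,GJ_tu)\le t$. Since $d(Gz,q)\le d(z,q)+d(q,Gq)$, Lemma 1 gives

$$[u,J_tu,q]\le 2d(q,Gq)/t.\tag{1}$$

**Definition 2.** A pair $(t,s)\in(0,1)^2$ is *$\xi$-stable* for $G$ if there are $v,z\in C$ such that, with $z':=J_t\phi(v)$,

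$$d(v,z')\le\xi,\qquad d(z',z)\le\xi,\qquad d^2(\phi(v),z)-d^2(\phi(v),z')\le\xi^2,\qquad d(z,Gz)\le s.$$

Put $\theta:=1/(1+3r)$ and $\varrho:=r\theta<1/4$. For $\xi\in(0,1)$ define

$$l:=\lceil\log_r\xi\rceil,\qquad\tau(\xi):=\tfrac13(1-\theta^2)\theta^{2l}\xi^2,\qquad N(\xi):=2^{\lceil\log_{2-2\varrho}(1/\tau(\xi))\rceil}.$$

**Proposition 1.** *Let $N=N(\xi)$, and let $t_0,\dots,t_N\in(0,1)$ satisfy $t_{i+1}\le\tau(\xi)t_i/2$ for all $i<N$. Then $(t_i,t_{i+1})$ is $\xi$-stable for some $i<N$.*

Since $\theta^l\ge\theta\,\xi^{\ln\theta/\ln r}$, there is a constant $C_r$ depending only on $r$ such that

$$N(\xi)\le C_r\,\xi^{-\nu},\qquad\text{where }\ \nu=\nu(r):=\frac{2}{\log_2(2-2\varrho)}\cdot\frac{\ln\varrho}{\ln r}.\tag{2}$$

Clearly $\nu(r)\to2$ as $r\to0$. The first factor of $\nu$ is less than $3.42$. The second equals $1+\ln(1+3r)/\ln(1/r)$, which is at most $1.7/(1-r)$ because $\ln(1/r)\ge2(1-r)/(1+r)$. Hence $\nu(r)<6/(1-r)$.

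## 3 The finitary perspective

From now on, $C$ is a convex subset of a CAT(0) space, $T,U:C\to C$ are nonexpansive, and $p\in\mathrm F:=\mathrm{Fix}(T)\cap\mathrm{Fix}(U)$. The map $\phi:C\to C$ is an $r$-contraction with $r\in(0,1)$, and $\mu:=1-r$.

Let $(\alpha_n),(\beta_n)\subseteq(0,1)$, and let $(x_n)\subseteq C$ satisfy (GIR). If $C$ is complete, such a sequence exists for every $x_0$ by the contraction principle. Fix $b>0$ with

$$b\ge\max\{d(x_0,p),\ d(\phi(p),p)/\mu\}.$$

Write $\gamma_n:=\alpha_n/\beta_n$ and $\Gamma(m,n):=\sum_{i=m}^{n-1}\gamma_i$. Let $\mathrm R(M,\omega)$ denote the statement

$$\gamma_m+\sum_{i=m}^{n-1}|\gamma_{i+1}-\gamma_i|\le\omega\,\big(1+\Gamma(m,n)\big)\quad\text{for all }n\ge m\ge M.$$

Our standing conditions are the following.

- **(H1)** There is $\sigma_1:\mathbb N\to\mathbb N$ with $\sum_{i=0}^{\sigma_1(L)}\alpha_i\ge L$ for all $L$.
- **(H2)** There is $\sigma_2:(0,1)\to\mathbb N$ such that $\mathrm R(\sigma_2(\omega),\omega)$ holds for all $\omega$.
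- **(H3)** There is $\kappa\ge2$ with $1/\kappa\le\beta_n\le1-1/\kappa$ for all $n$.

*Remark 1.* Under (H3),

$$|\gamma_{i+1}-\gamma_i|\le\kappa|\alpha_{i+1}-\alpha_i|+\kappa|\beta_{i+1}-\beta_i|\gamma_i.\tag{3}$$

Thus $\mathrm R(M,\omega)$ holds as soon as $\sup_{i\ge M}\alpha_i$, $\sum_{i\ge M}|\alpha_{i+1}-\alpha_i|$ and $\sup_{i\ge M}|\beta_{i+1}-\beta_i|$ are all at most $\omega/(2\kappa)$. So the moduli assumed in [14] yield $\sigma_2$, and bounded variation of $(\beta_n)$ can be weakened to $\beta_{n+1}-\beta_n\to0$. By (3), one may also replace bounded variation of $(\alpha_n)$ by Xu's condition $\alpha_{n+1}/\alpha_n\to1$ [16].

### 3.1 Asymptotic regularity on average

The convex set $B=C\cap\overline B_b(p)$ is invariant under $T$, $U$ and $\phi$. If $x_n\in B$, then

$$d(x_{n+1},p)\le\alpha_nb+(1-\alpha_n)\big(\beta_nb+(1-\beta_n)d(x_{n+1},p)\big),$$

so $x_{n+1}\in B$. We may therefore replace $C$ by the completion of $B$, extend the maps, and divide the metric by $2b$. In this *normalized setting*, $C$ is a Hadamard space of diameter at most $1$. The lemmas and the proposition of this section refer to the normalized setting. The theorems are stated in the original metric, where $\varepsilon$ becomes $2b\varepsilon$.

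For $\beta\in[1/\kappa,1-1/\kappa]$, let $G_\beta x$ be the unique solution of

$$w=T(\beta Ux\oplus(1-\beta)w).$$

By (W), $G_\beta$ is nonexpansive. Put

$$y_n:=\beta_nUx_n\oplus(1-\beta_n)x_{n+1},\qquad\delta_n:=d(Ux_n,x_{n+1}),\qquad P_n:=d^2(x_n,p).$$

The next lemma takes the place of rates of asymptotic regularity.

**Lemma 2.** *For every $n$:*

(i) $\delta_n^2\le\kappa(\gamma_n+P_n-P_{n+1})$;

(ii) $d(x_{n+1},G_\beta x_n)\le\kappa(\alpha_n+|\beta_n-\beta|\delta_n)$;

(iii) *if $d(z,G_\beta z)\le s$ and $\zeta_n:=2s+|\beta_n-\beta|\sqrt{2\kappa s}$, then*

$$d^2(Ty_n,z)\le\beta_nd^2(x_n,z)+(1-\beta_n)d^2(x_{n+1},z)+2\zeta_n.$$

### 3.2 Metastability

For $\varepsilon\in(0,1]$ we always write

$$\eta:=\mu\varepsilon^2/40,\qquad\xi:=\mu\varepsilon/20,\qquad\tau:=\tau(\xi),\qquad N:=N(\xi).$$

A stable pair confines the iteration to a small ball for a long range of indices.

**Proposition 2.** *Let $(t,s)$ be $\xi$-stable for $G_\beta$, with $z$ as in Definition 2 and $\zeta_n$ as in Lemma 2. Let $M,M'\in\mathbb N$ and $\varsigma\ge\sup_{n\ge M}|\beta_n-\beta|$, and put*

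$$H:=\frac{2\kappa}t+\frac{\kappa^3\varsigma^2}{\eta t^2}.$$

*Assume that*

(a) $\mathrm R(M,\eta/H)$ *holds;*

(b) $4\kappa\sum_{i=m}^{n-1}\zeta_i\le\eta(1+\Gamma(m,n))$ *whenever $M\le m\le n\le M'$.*

*Then $d(x_n,z)\le\varepsilon/2$ for every $n\in[M;M']$ with $\Gamma(M,n)\ge1/\eta$.*

**Theorem 1.** *Assume (H1)–(H3). Given $\varepsilon\in(0,1]$ and $f:\mathbb N\to\mathbb N$, define $q_0:=2$ and*

$$n_i:=\sigma_1\Big(\sigma_2\Big(\frac{\eta^2}{2\kappa^3q_i^2}\Big)+\Big\lceil\frac1\eta\Big\rceil\Big)+1,\qquad q_{i+1}:=\Big\lceil\max\Big\{\frac{2q_i}\tau,\ \Big(\frac{8\kappa^2f(n_i)}\eta\Big)^2\Big\}\Big\rceil.$$

*Then*

$$\exists i<N\ \forall m,n\in[n_i;f(n_i)]\ \big(d(x_m,x_n)\le2b\varepsilon\big).$$

*Thus $\max_{i<N}n_i$ is a rate of metastability. It involves fewer than $N=O(\varepsilon^{-\nu(r)})$ applications of $f$, with an implied constant depending only on $r$.*

### 3.3 Fluctuations

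In this subsection we assume (H3) and, for some $a,K>0$ and all $n$,

$$\alpha_n=\frac a{n+a+1},\qquad\sum_{i\ge n}|\beta_{i+1}-\beta_i|\le\frac K{\sqrt{n+1}}.\tag{H4}$$

These conditions imply (H1) and (H2). They include the midpoint rule $\beta_n\equiv1/2$ with the usual steps $\alpha_n=1/(n+2)$. Put $\beta:=\lim\beta_n$. Constants may depend on $a,r,\kappa,K$ and on the exponent $E$ below, but on nothing else.

Propositions 1 and 2 control fluctuations that occur on different time scales.

**Lemma 3.** *For $\varepsilon\in(0,1]$, every lacunary family of $\varepsilon$-fluctuations has $O(\varepsilon^{-\nu-2})$ members.*

The following estimate traces a short fluctuation back to an earlier one of the same length.

**Lemma 4.** *Let $0<q\le\min\{a\mu/\beta,1/4\}$. There is a constant $C_0$ such that, for $1\le h\le M\le n$,*

$$d(x_n,x_{n+h})\le C_0\Big(\frac Mn\Big)^q\Big(d(x_M,x_{M+h})+\sqrt{h/M}\Big).$$

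**Theorem 2.** *Assume (H3) and (H4), and let $E$ satisfy*

$$E\ge\frac{\beta}{a(1-r)}\qquad\text{and}\qquad E>\nu(r)+4.$$

*Then, for every $\varepsilon\in(0,1]$, the number of $2b\varepsilon$-fluctuations of $(x_n)$ is at most $C_*\varepsilon^{-E}$, where $C_*$ depends only on $a,r,\kappa,K,E$. In particular, one may take*

$$E=\frac{\max\{\beta/a,\,10\}}{1-r}.$$

*Remark 2.* Put $\tilde f(n):=\max\{n,f(0),\dots,f(n)\}$. By the pigeonhole principle, Theorem 2 yields the rate of metastability $\tilde f^{(\lfloor C_*\varepsilon^{-E}\rfloor)}(0)$ for the accuracy $2b\varepsilon$. No auxiliary function intervenes between the applications of $\tilde f$.

## 4 The infinitary perspective

Theorem 1 also extends the convergence theorem of [14] to the parameters described in Remark 1.

**Theorem 3.** *In the setting of Section 3, suppose that $C$ is a closed convex subset of a Hadamard space and that (H1)–(H3) hold. Then $(x_n)$ converges to the unique $x\in\mathrm F$ such that $[\phi(x),x,q]\le0$ for all $q\in\mathrm F$. In particular, $x$ is the metric projection of $\phi(x)$ onto $\mathrm F$.*

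## 5 On the optimality of the bounds

**Theorem 4.** *Let $a>0$ and $\alpha_n=a/(n+a+1)$.*

(i) *Let $r\in(0,1)$, and let $(\beta_n)$ satisfy (H3) and (H4), with limit $\beta$. On $\mathbb R$, take $T=\mathrm{Id}$, $U=-\mathrm{Id}$, $\phi=-r\,\mathrm{Id}$ and $x_0=1$. There is $c>0$ such that $(x_n)$ has at least $c\,\varepsilon^{-\beta/(a(1-r))}$ $\varepsilon$-fluctuations for all small $\varepsilon$.*

(ii) *Let $K_n>0$ with $K_n\to\infty$. There is $(\beta_n)\subseteq[1/3,1/2]$ with*

$$\sum_{i\ge n}|\beta_{i+1}-\beta_i|\le K_n/\sqrt{n+1}\quad\text{for all }n$$

*such that the following holds. On $\mathbb C$, with $\phi\equiv1$ and $x_0=0$, the number of $\frac12$-fluctuations of $(x_n)$ is unbounded as $T$ and $U$ range over the rotations about $0$.*

By (i), when $a\le\beta/10$ the worst-case number of fluctuations over all CAT(0) spaces has the exact order $\varepsilon^{-\beta/(a(1-r))}$. For every fixed $a$ and $\beta$, the best exponent lies between two positive constant multiples of $1/(1-r)$.

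The parameters in (ii) satisfy all the hypotheses of [14], and one value of $b$ serves for all the rotations. So those hypotheses alone do not allow a uniform fluctuation bound.

*Remark 3.* One might hope to avoid the chain in Proposition 1 by using only the pairwise relations $[u_i,z_i,z_j]\le0$ and $d(u_i,u_j)\le r\,d(z_i,z_j)$ for $i<j$. In CAT(0) spaces, these relations do not even force a bounded sequence $(z_i)$ to be Cauchy.

To see this, take vertices $e_i,e_i'$, edges $e_ie_i'$ of length $\pi/8$, and edges $e_ie_j'$ of length $5\pi/8$ for $i<j$. The graph is bipartite, its short edges are disjoint, and no cycle alternates between short and long edges. Every cycle therefore has length at least $2\pi$, so the Euclidean cone over the graph is CAT(0) [5]. Place $z_i$ at radius $1$ over $e_i$, and $u_i$ at radius $r$ over $e_i'$. For $i<j$ we get

$$d^2(z_i,z_j)=2+\sqrt2,\qquad d(u_i,u_j)=r\,d(z_i,z_j),\qquad[u_i,z_i,z_j]=2+\sqrt2-4r\cos(\pi/8),$$

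and the last quantity is negative for $r\ge0.93$.

## 6 Final remarks

The rule (GIR) has a rate of metastability of polynomial depth under (H1)–(H3), and a polynomial fluctuation bound under (H3) and (H4). Proposition 1 concerns an arbitrary nonexpansive map, so it may be useful for other viscosity schemes.

Two questions remain. We have not determined the best exponent in Theorem 1 over all CAT(0) spaces. We also do not know the exact fluctuation exponent when $\beta/(a(1-r))<\nu(r)+4$, a range that includes $\alpha_n=1/(n+2)$.

## Proof of Proposition 1

Write $\tau=\tau(\xi)$ and fix $o\in C$. For $0\le i\le N$ and $0\le j\le l$, define

$$z_i^{-1}:=o,\qquad u_i^j:=\phi(z_i^{j-1}),\qquad z_i^j:=J_{t_i}u_i^j.$$

Since $J_{t_i}\phi$ is an $r$-contraction, $d(z_i^{l-1},z_i^l)\le r^l\le\xi$. For $i<i'$ put

$$D_j(i,i'):=d^2(z_i^j,z_{i'}^j),\qquad W_j(i,i'):=d^2(u_i^j,z_{i'}^j)-d^2(u_i^j,z_i^j).$$

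By (1) and $2t_{i'}/t_i\le\tau$,

$$0\le D_j(i,i')\le W_j(i,i')+\tau.\tag{4}$$

Let $w_j:=(1-\theta^2)\theta^{2j}$, $D:=\sum_{j=0}^lw_jD_j$ and $W:=\sum_{j=0}^lw_jW_j$. The weights sum to less than $1$, so $W\le1$ and $D\le W+\tau$.

Let $i<i'<i''$. By (CS),

$$W_j(i,i')+W_j(i',i'')-W_j(i,i'')\le2d(u_i^j,u_{i'}^j)\,d(z_{i'}^j,z_{i''}^j).$$

For $j=0$ the right side vanishes. For $j\ge1$ we have $rw_j=\varrho\sqrt{w_{j-1}w_j}$, so $w_j$ times the right side is at most

$$2rw_j\sqrt{D_{j-1}(i,i')D_j(i',i'')}\le\varrho\big(w_{j-1}D_{j-1}(i,i')+w_jD_j(i',i'')\big).$$

Summing over $j$ and using $D\le W+\tau$ gives

$$W(i,i'')\ge(1-\varrho)\big(W(i,i')+W(i',i'')\big)-2\varrho\tau.$$

As $\varrho<1/4$, the function $\widetilde W:=W-\tau$ satisfies

$$\widetilde W(i,i'')\ge(1-\varrho)\big(\widetilde W(i,i')+\widetilde W(i',i'')\big).$$

Suppose that $\widetilde W(i,i+1)>\tau$ for all $i<N$. Induction over dyadic intervals then gives $\widetilde W(0,N)>(2-2\varrho)^{\log_2N}\tau\ge1$, which is impossible. Hence $W(i,i+1)\le2\tau$ for some $i<N$. By (4), every term $W_j+\tau$ is nonnegative, so

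$$D_l(i,i+1)\le W_l(i,i+1)+\tau\le3\tau/w_l=\xi^2.$$

The points $v=z_i^{l-1}$, $z'=z_i^l$ and $z=z_{i+1}^l$ satisfy Definition 2. $\square$

## Proof of Lemma 2

Write $G=G_\beta$.

(i) Two applications of (CN) give

$$P_{n+1}\le\alpha_n+d^2(y_n,p)\le\alpha_n+\beta_nP_n+(1-\beta_n)P_{n+1}-\beta_n(1-\beta_n)\delta_n^2.$$

Rearrange, divide by $\beta_n$, and use (H3).

(ii) We have $d(x_{n+1},Ty_n)\le\alpha_n$. So (W) gives

$$d(x_{n+1},Gx_n)\le\alpha_n+(1-\beta)d(x_{n+1},Gx_n)+|\beta_n-\beta|\delta_n,$$

and the claim follows from $\beta\ge1/\kappa$.

(iii) By (CN),

$$d^2(Gz,p)\le\beta d^2(z,p)+(1-\beta)d^2(Gz,p)-\beta(1-\beta)d^2(Uz,Gz).$$

Hence $d^2(Uz,Gz)\le\kappa\big(d^2(z,p)-d^2(Gz,p)\big)\le2\kappa s$. Now (W) yields

$$d(Ty_n,Gz)\le\beta_nd(x_n,z)+(1-\beta_n)d(x_{n+1},Gz)+|\beta_n-\beta|\sqrt{2\kappa s}.$$

Therefore $d(Ty_n,z)\le\beta_nd(x_n,z)+(1-\beta_n)d(x_{n+1},z)+\zeta_n$. Apply Lemma 1(ii) and the convexity of the square. $\square$

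## Proof of Proposition 2

Take $v,z,z'$ from Definition 2, and put

$$u:=\phi(v),\qquad A_i:=d^2(x_i,z),\qquad V_i:=[u,z',x_{i+1}].$$

Let $i\ge M$. By (a), $H\gamma_i\le\eta$. Since $H\ge4$, this also gives $\gamma_i\le1/2$ and $6\gamma_i\le2\eta$.

**Step 1: a telescoping bound for $V_i$.** Lemma 2(ii) gives

$$d(G_\beta z',x_{i+1})\le d(z',x_i)+\kappa(\alpha_i+\varsigma\delta_i).$$

Applying Lemma 1 to $z'=tu\oplus(1-t)G_\beta z'$, we get

$$V_i\le\frac{1-t}t\big(d^2(z',x_i)-d^2(z',x_{i+1})\big)+\frac{2\kappa}t(\alpha_i+\varsigma\delta_i).$$

Now use $2\kappa\varsigma\delta_i/t\le\eta+\kappa^2\varsigma^2\delta_i^2/(\eta t^2)$, Lemma 2(i) and $\alpha_i\le\gamma_i$. With

$$h_i:=\frac{1-t}td^2(z',x_i)+\frac{\kappa^3\varsigma^2}{\eta t^2}P_i\in[0,H],$$

we obtain

$$V_i\le h_i-h_{i+1}+\eta+H\gamma_i\le h_i-h_{i+1}+2\eta.\tag{5}$$

**Step 2: one step of the iteration.** Put

$$Z_i:=[\phi(x_i),x_{i+1},z]+r(A_i-A_{i+1}),$$

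so that $|Z_i|\le3$. We have $d(\phi(x_i),u)\le r(\sqrt{A_i}+2\xi)$. Thus (CS) gives

$$d^2(\phi(x_i),x_{i+1})-d^2(\phi(x_i),z)\ge d^2(u,x_{i+1})-d^2(u,z)-r(A_i+A_{i+1})-4\xi\sqrt{A_{i+1}}.$$

By stability,

$$d^2(u,x_{i+1})-d^2(u,z)\ge d^2(z',x_{i+1})-V_i-\xi^2\ge A_{i+1}-2\xi\sqrt{A_{i+1}}-V_i-\xi^2.$$

Combine these two estimates. Since $6\xi\sqrt{A}\le\mu A+9\xi^2/\mu$ for $A\ge0$, and $10\xi^2/\mu=\eta$, we find

$$Z_i\ge2\mu A_{i+1}-6\xi\sqrt{A_{i+1}}-\xi^2-V_i\ge\mu A_{i+1}-\eta-V_i.\tag{6}$$

In the other direction, Lemmas 1(i) and 2(iii) give

$$\alpha_iZ_i\le c_i(A_i-A_{i+1})+2\zeta_i,\qquad\text{where }c_i:=(1-\alpha_i)\beta_i+r\alpha_i.$$

Here $|c_i-\beta_i|\le\alpha_i\le\beta_i/2$. So $c_i\ge1/(2\kappa)$ and $|\alpha_i/c_i-\gamma_i|\le2\gamma_i^2$. Dividing by $c_i$,

$$\gamma_iZ_i\le A_i-A_{i+1}+4\kappa\zeta_i+6\gamma_i^2.$$

Together with (5) and (6), this yields

$$\mu\gamma_iA_{i+1}\le A_i-A_{i+1}+\gamma_i(h_i-h_{i+1})+5\eta\gamma_i+4\kappa\zeta_i.\tag{7}$$

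**Step 3: summation.** Let $M\le m\le n\le M'$. Summation by parts and (a) give

$$\sum_{i=m}^{n-1}\gamma_i(h_i-h_{i+1})\le H\Big(\gamma_m+\sum_{i=m}^{n-1}|\gamma_{i+1}-\gamma_i|\Big)\le\eta(1+\Gamma(m,n)).$$

Summing (7) and using (b), we get

$$A_n+\sum_{i=m}^{n-1}\gamma_i(\mu A_{i+1}-7\eta)\le A_m+2\eta.\tag{8}$$

Now suppose that $\Gamma(M,n)\ge1/\eta$. If $A_i>8\eta/\mu$ for all $i\in[M;n]$, then (8) with $m=M$ gives $A_n+1\le1+2\eta$, a contradiction. So there is a last $m\in[M;n]$ with $A_m\le8\eta/\mu$. For this $m$ the sum in (8) is nonnegative. Hence $A_n\le10\eta/\mu=\varepsilon^2/4$. $\square$

## Proof of Theorem 1

Work in the normalized setting with $G=G_{1/2}$ and $t_i:=1/q_i$. By Proposition 1, $(t_i,t_{i+1})$ is $\xi$-stable for some $i<N$. We apply Proposition 2 to this pair with

$$\varsigma=1,\qquad M=\sigma_2\big(\eta^2t_i^2/(2\kappa^3)\big),\qquad M'=f(n_i).$$

Since $H\le2\kappa^3/(\eta t_i^2)$, condition (a) holds. Also $\zeta_j\le2\kappa\sqrt{t_{i+1}}$ for all $j$. So the left side of (b) is at most $8\kappa^2f(n_i)/\sqrt{q_{i+1}}\le\eta$.

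By (H1), $\sum_{j<n_i}\alpha_j\ge M+1/\eta$. As $\alpha_j<1$ and $\alpha_j\le\gamma_j$, it follows that $n_i>M$ and $\Gamma(M,n_i)\ge1/\eta$. Hence all $x_n$ with $n\in[n_i;f(n_i)]$ lie within $\varepsilon/2$ of a single point. The bound on $N$ follows from (2). $\square$

## Proof of Lemma 3

Let $(t,s)$ be $\xi$-stable for $G_\beta$. We check the hypotheses of Proposition 2, with $M\ge1$ and $\varsigma=K/\sqrt M$.

By (3) and (H4), $\mathrm R(M,C_1/M)$ holds for a constant $C_1$. Moreover,

$$\frac HM=\frac{2\kappa}{tM}+\frac{\kappa^3K^2}{\eta(tM)^2}.$$

Thus (a) holds for $M=\lceil C_2/(\eta t)\rceil$, if the constant $C_2$ is large enough.

With $c:=a/(a+1)$ we have $\gamma_i\ge c/(i+1)$. For $i<M'$ we also have

$$(i+1)\zeta_i\le2sM'+K\sqrt{2\kappa sM'}.$$

So if $sM'\le\eta^2/C_3$ with $C_3$ large enough, then $4\kappa\zeta_i\le\eta\gamma_i$ for $i<M'$, and (b) holds. Finally, $\Gamma(M,n)\ge c\ln\frac{n+1}{M+1}$ for $n\ge M$.

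Put

$$\Lambda:=\max\{(C_2+2)e^{1/(c\eta)}/\eta,\ C_3/\eta^2,\ 2/\tau\}.$$

Then $\ln\Lambda=O(\varepsilon^{-2})$. Proposition 2 shows that, for every $\xi$-stable pair $(t,s)$,

$$d(x_m,x_n)\le\varepsilon\quad\text{whenever}\quad\Lambda/t\le m\le n\le1/(\Lambda s).\tag{9}$$

Let $Q:=\lceil2\log_2\Lambda\rceil$. Suppose that a lacunary family $(m_k,n_k)$ of $\varepsilon$-fluctuations has more than $(N+1)Q$ members. Lacunarity gives $m_{k+Q}\ge\Lambda^2n_k$. Put $t_i:=\Lambda/m_{(i+1)Q}$ for $0\le i\le N$. Then $t_0<1$ and

$$t_{i+1}\le\frac1{\Lambda n_{(i+1)Q}}\le\frac{t_i}{\Lambda^2}\le\frac{\tau t_i}2.$$

By Proposition 1, some $(t_i,t_{i+1})$ is $\xi$-stable. The fluctuation with index $(i+1)Q$ then contradicts (9). So the family has at most $(N+1)Q=O(\varepsilon^{-\nu-2})$ members. $\square$

## Proof of Lemma 4

Put

$$\Omega_i:=d(x_i,x_{i+h}),\qquad g_i:=|\alpha_{i+h}-\alpha_i|+|\beta_{i+h}-\beta_i|\delta_{i+h}.$$

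Two applications of (W) give

$$\Omega_{i+1}\le\alpha_ir\Omega_i+(1-\alpha_i)\big(\beta_i\Omega_i+(1-\beta_i)\Omega_{i+1}\big)+g_i.$$

Therefore

$$\Omega_{i+1}\le\pi_i\Omega_i+\kappa g_i,\qquad\pi_i:=1-\frac{\mu\alpha_i}{\alpha_i+(1-\alpha_i)\beta_i}\in[r,1].\tag{10}$$

By (H4), $\ln\pi_i=-a\mu/(\beta i)+O(i^{-3/2})$ for $i\ge1$. Hence, up to constant factors in both directions,

$$\prod_{i=m}^{n-1}\pi_i\asymp(m/n)^{a\mu/\beta}\qquad(1\le m\le n).\tag{11}$$

In particular, this product is $O((m/n)^q)$.

Let $m\ge h$. By (H4),

$$\sum_{i\ge m}|\alpha_{i+h}-\alpha_i|\le h\alpha_m,\qquad\sum_{i\ge m}|\beta_{i+h}-\beta_i|^2\le\frac K{\sqrt m}\cdot\frac{hK}{\sqrt m}.$$

Lemma 2(i) gives $\sum_{i=m}^{2m-1}\delta_{i+h}^2=O(1)$. By the Cauchy–Schwarz inequality for sums, $\sum_{i=m}^{2m-1}g_i=O(\sqrt{h/m})$.

Now iterate (10) from $M$ to $n$, and group the terms $g_i$ into the blocks $[2^jM,2^{j+1}M)$. This gives

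$$\Omega_n=O\Big(\Big(\frac Mn\Big)^q\Omega_M+\sum_{j\ge0}\Big(\frac{2^jM}n\Big)^q\sqrt{\frac h{2^jM}}\Big).$$

The claim follows because $\sum_j2^{j(q-1/2)}\le\sum_j2^{-j/4}<\infty$. $\square$

## Proof of Theorem 2

Work in the normalized setting and put $q:=1/E$, so that Lemma 4 applies. Take a finite family of $\varepsilon$-fluctuations, ordered as in Definition 1. Discard the first, and write the others as $(n,n+h)$ with $n,h\ge1$.

Among the members with $h>n$, taking every second one gives a lacunary family. By Lemma 3, there are $O(\varepsilon^{-\nu-2})$ such members.

Divide the remaining members into classes $j=0,1,\dots$ according to

$$2^{-j-1}n<h\le2^{-j}n.$$

Let $L_j$ be the number of intervals $[2^k,2^{k+1})$ that contain the starting point of a member of class $j$. Two such starting points in the same interval differ by more than $2^{k-j-1}$. So class $j$ has at most $2^{j+1}L_j$ members.

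If class $j$ is nonempty, Lemma 4 with $M=h$ gives

$$\varepsilon<2C_02^{-jq},\qquad\text{that is,}\qquad2^j<(2C_0/\varepsilon)^E.\tag{12}$$

Define $\lambda_j>0$ by

$$\lambda_j^{1-2q}=\frac{\varepsilon2^{jq}}{4C_0}.$$

By (12), $\lambda_j<1$ for every nonempty class.

**Classes with $\lambda_j^2<2^{-j}$.** This inequality is equivalent to $2^j<(4C_0/\varepsilon)^2$. Choose one member of the class for each of the $L_j$ intervals. The member chosen for $[2^k,2^{k+1})$ lies in $[2^k,2^{k+2}]$. So each residue class of $k$ modulo $4$ gives a lacunary family, and $L_j=O(\varepsilon^{-\nu-2})$ by Lemma 3. Together, these classes have $O(\varepsilon^{-\nu-4})$ members.

**Classes with $\lambda_j^2\ge2^{-j}$.** Put $c:=2^{-j}\lambda_j^{-2}\le1$. For a member $(n,n+h)$ of the class, let $M:=\lceil cn\rceil$. Since $1\le h\le\lambda_j^2cn$, we have

$$h\le M\le n,\qquad M\le2cn,\qquad\sqrt{h/M}\le\lambda_j.$$

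Lemma 4 and the definition of $\lambda_j$ give

$$\varepsilon<2C_0c^q\big(d(x_M,x_{M+h})+\lambda_j\big)=\frac\varepsilon{2\lambda_j}\big(d(x_M,x_{M+h})+\lambda_j\big).$$

Thus $(M,M+h)$ is a $\lambda_j$-fluctuation. If $n\in[2^k,2^{k+1})$, it lies in $[c2^k,c2^{k+3}]$. Choose one such fluctuation for each of the $L_j$ intervals. Again each residue class of $k$ modulo $4$ gives a lacunary family, so $L_j=O(\lambda_j^{-\nu-2})$.

The total size of these classes is therefore at most a constant times

$$\sum_j2^j\big(\varepsilon2^{jq}\big)^{-(\nu+2)/(1-2q)},$$

where $j$ is restricted by (12). This is a geometric sum with ratio $2^{1-(\nu+2)/(E-2)}$, which exceeds $1$ because $E>\nu+4$. So the sum is at most a constant times the value of the summand at $2^j=(2C_0/\varepsilon)^E$, which is $O(\varepsilon^{-E})$.

Adding the three contributions proves the bound. The stated choice of $E$ is admissible because $\nu(r)+4<10/(1-r)$. $\square$

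## Proof of Theorem 3

By Theorem 1, $(x_n)$ is a Cauchy sequence. Let $x\in C$ be its limit. By (H2), $\gamma_n\to0$, so Lemma 2(i) gives $\delta_n\to0$. Hence $Ux=x$ and $y_n\to x$. Since $\alpha_n\to0$, we also have $d(x_{n+1},Ty_n)\to0$, and so $Tx=x$.

Let $q\in\mathrm F$. Lemma 1(i) and (CN), applied in the original space, give

$$\alpha_n[\phi(x_n),x_{n+1},q]\le(1-\alpha_n)\beta_n\big(d^2(x_n,q)-d^2(x_{n+1},q)\big).$$

Suppose that $[\phi(x),x,q]>0$. Then $d^2(x_n,q)-d^2(x_{n+1},q)\ge c\alpha_n$ for some $c>0$ and all large $n$. This contradicts (H1), so $[\phi(x),x,q]\le0$.

If $x'$ is another solution, add the inequalities $[\phi(x),x,x']\le0$ and $[\phi(x'),x',x]\le0$. By (CS), $2d^2(x,x')\le2r\,d^2(x,x')$. Hence $x'=x$. $\square$

## Proof of Theorem 4

(i) Here (GIR) reads $x_{n+1}=-\pi_nx_n$, with $\pi_n$ as in (10). By (11), there is $c'>0$ with

$$|x_{n+1}-x_n|\ge|x_n|\ge c'(n+1)^{-a\mu/\beta}.$$

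So $(n,n+1)$ is an $\varepsilon$-fluctuation whenever $n+1<(c'/\varepsilon)^{\beta/(a\mu)}$.

(ii) **The parameters.** Fix an integer $R\ge2$ with $R^{-4a}<1/9$. Let $B_j:=[R^{2j};R^{2j+2}-1]$, with $0$ added to $B_0$. Put

$$k_j:=\frac1{2R}\inf\{K_n:n\ge\min B_j\},\qquad w_0:=\min\{1,k_0\},\qquad w_{j+1}:=\min\{\tfrac32w_j,k_{j+1}\}.$$

The sequence $(w_j)$ is positive, nondecreasing and unbounded. Let $c_j:=w_jR^{-j}\le1$ for odd $j$, and $c_j:=0$ for even $j$. Define $\beta_n:=1/(2+c_j)$ for $n\in B_j$. For such $n$,

$$\sum_{i\ge n}|\beta_{i+1}-\beta_i|\le\frac12\sum_{j'\ge j}w_{j'}R^{-j'}\le2w_jR^{-j}\le\frac{2Rw_j}{\sqrt{n+1}}\le\frac{K_n}{\sqrt{n+1}}.$$

**The maps.** Take $Tx=e^{\mathrm i\psi}x$ and $Ux=e^{-2\mathrm i\psi}x$. Then

$$x_{n+1}=\frac{\alpha_n+(1-\alpha_n)\beta_ne^{-\mathrm i\psi}x_n}{1-(1-\alpha_n)(1-\beta_n)e^{\mathrm i\psi}},$$

and $|x_n|\le1$ by induction. Since $1/\beta_n-2=c_j$ on $B_j$, a first-order expansion in $\alpha_n$ and $\psi$ gives

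$$x_{n+1}=\gamma_n+(1-\gamma_n)e^{\mathrm ic_j\psi}x_n+O(\alpha_n^2+\psi^2)\qquad(n\in B_j).\tag{13}$$

Fix $J\in\mathbb N$, put $\psi:=w_{j_0}^{-1/2}R^{-j_0}$, and consider the blocks $B_j$ with $j_0\le j\le j_0+J$. We let $j_0\to\infty$. The errors in (13) over these blocks sum to $O(R^{-2j_0}+R^{2J+2}/w_{j_0})=o(1)$.

Write $B_j=[m;m'-1]$, and put

$$\Pi:=\prod_{n\in B_j}(1-\gamma_n),\qquad\rho_n:=\gamma_n\prod_{n<k<m'}(1-\gamma_k).$$

For large $j_0$, all the factors $1-\gamma_n$ lie in $(0,1)$, and $\Pi\le\exp(-2\sum_{n\in B_j}\alpha_n)\le1/9$. Iterating (13) gives

$$x_{m'}=\Pi e^{\mathrm ic_j\psi(m'-m)}x_m+\sum_{n\in B_j}\rho_ne^{\mathrm ic_j\psi(m'-1-n)}+o(1).$$

If $j$ is even, the sum equals $1-\Pi$. Hence $|x_{m'}|\ge7/9-o(1)$.

Suppose that $j$ is odd. The weights $\rho_n$ are $O(R^{-2j})$. They are monotone on $B_j$, because

$$\frac{\rho_{n+1}}{\rho_n}=\frac{n+a+1}{n+a+2-a(2+c_j)}.$$

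Since $0<c_j\psi\le1$ for large $j_0$, summation by parts bounds the sum by $O\big(R^{-2j}/(c_j\psi)\big)=O(w_{j_0}^{-1/2})=o(1)$. Hence $|x_{m'}|\le1/9+o(1)$.

For large $j_0$, the indices $m'$ belonging to these $J+1$ consecutive blocks therefore give $J$ fluctuations of size greater than $1/2$. Since $J$ was arbitrary, the proof is complete. $\square$
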